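\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.1cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Curves of Br\o ndsted--Rockafellar points in geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a lower semicontinuous geodesically convex functional on a complete geodesic space, we show that the points in the Br\o ndsted--Rockafellar theorem can be chosen, for all values of the parameter at once, along a continuous curve. No compactness or curvature bound is assumed, and neither proximal points nor gradient flows need to exist. The modulus of continuity can be taken arbitrarily close to Lipschitz. In Banach and Busemann spaces the curve can be taken $1$-Lipschitz, which is optimal. As an application, the support points of a closed convex set containing no hyperplane in a Banach space are joined by rectifiable curves of support points.
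\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction, main results and earlier work}

\subsection{Motivation, the known constructions and summary of results}
The Br\o ndsted--Rockafellar theorem \cite{BR} trades distance for criticality. Within distance $\lambda$ of an $\varepsilon$-minimizer of a convex lower semicontinuous functional on a Banach space, there is a point with a subgradient of norm at most $\varepsilon/\lambda$. Ekeland's principle \cite{E} is its metric counterpart. In Hilbert spaces, Carlier \cite[Theorem 4.1]{C} obtained such a point from the resolvent. Dom\'inguez Corella and Villegas-Acu\~na carried this construction over to geodesic spaces.

\begin{theorem*}[{\cite[Theorem 1.1]{DV}}]
Let $\Phi$ be a proper geodesically convex functional, bounded from below, on a geodesic space $(X,d)$. Let $p\in(1,+\infty)$, $\varepsilon,\lambda>0$ and $\Phi(u)\le\inf\Phi+\varepsilon$. If $\hat u$ minimizes
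\begin{equation}\label{prox}
v\longmapsto \Phi(v)+\frac{\varepsilon}{p\lambda^p}\,d(v,u)^p,
\end{equation}
then
\begin{equation}\label{BRpoint}
d(u,\hat u)\le\lambda,\qquad \Phi(\hat u)\le\Phi(u),\qquad \Phi(\hat u)\le\Phi(v)+\frac{\varepsilon}{\lambda}\,d(v,\hat u)\quad\forall v\in X.
\end{equation}
\end{theorem*}
\noindent
In a Hilbert space, and for lower semicontinuous $\Phi$, this construction gives more than one point. The minimizer always exists and traces a continuous curve as $\lambda$ varies. Both features are lost in general. The functional \eqref{prox} may have no minimizer for any $\lambda$, and already in a normed plane its minimizers may jump (Subsection~\ref{examples}). We ask whether a continuous curve of points satisfying \eqref{BRpoint} exists all the same, and how regular it can be.
\smallbreak\noindent
Two lines of work bear on this question. The first uses descent curves. Dom\'inguez Corella \cite[Theorems 2.3 and 2.8, Corollary 2.10]{D} recently located points satisfying Ekeland's principle on a gradient flow starting at $u$, assuming that such a flow exists. Flows are available, for instance, under compactness assumptions \cite{AGS,DIL} or in Hadamard spaces \cite{M}, but not in every Banach space. Almost steepest descent curves are obtained without compactness in \cite[Corollary 2.7 and Lemma 2.8]{BDL} when the slope is locally uniformly continuous. The slope of a convex functional, however, is in general only lower semicontinuous, and may be infinite on a dense subset of the domain. The second line consists of the parametric variational principles of Georgiev \cite{G1,G2}, Vesel\'y \cite{V}, and Deville and Proch\'azka \cite{DP}. They allow very general parameter spaces, but they are set in Banach spaces and they assert continuity without a modulus.
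\smallbreak\noindent
We answer the question in all complete geodesic spaces. The results are the following.
\begin{itemize}
\item[(1)] \textbf{A curve of Br\o ndsted--Rockafellar points.} If $\Phi(u)<\inf\Phi+\varepsilon$, there is a curve $\lambda\mapsto\hat u(\lambda)$ satisfying \eqref{BRpoint} for every $\lambda>0$, with a prescribed modulus of continuity as close to Lipschitz as desired (Theorem~\ref{thm1}). Along this curve, $\varepsilon/\lambda$ is replaced by a smaller function whose integral over $(0,+\infty)$ is at most $\varepsilon$.
\smallbreak
\item[(2)] \textbf{The optimal Lipschitz bound.} When the distance is convex along the same geodesics as $\Phi$, the curve can be taken $1$-Lipschitz. This covers all convex lower semicontinuous functionals on all Banach spaces.
\smallbreak
\item[(3)] \textbf{Curves between points of small slope.} Two points of slope at most $S$ can be joined through points of slope at most $S+\delta$. We bound the time this takes, with an optimal constant (Theorem~\ref{thm2}).
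\smallbreak
\item[(4)] \textbf{Subdifferentials and support points.} In a Banach space, the domain of a convex subdifferential is a length space. Moreover, the pathwise connectedness of support points, due to De Bernardi and Vesel\'y \cite{DBV,V}, holds with rectifiable paths (Theorem~\ref{thmsupp}).
\end{itemize}
The remainder of this section contains the statements and three examples. Section~\ref{proofs} contains the proofs, and Section~\ref{banach} deals with Banach spaces.

\subsection{The theorem along a curve and some remarks}\label{main}
Here and in the next subsection, $(X,d)$ is a geodesic space and $\Phi:X\to\mathbb R\cup\{+\infty\}$ is proper, bounded from below, and has complete sublevel sets. The last property holds if $X$ is complete and $\Phi$ is lower semicontinuous. We assume that $\Phi$ is geodesically convex in the weak sense used in \cite{DV}: any $x,y\in\dom\Phi$ are joined by at least one constant-speed geodesic $\gamma:[0,1]\to X$ such that
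\begin{equation}\label{convex}
\Phi(\gamma(t))\le(1-t)\Phi(x)+t\Phi(y)\quad\forall t\in[0,1].
\end{equation}
We say that \emph{condition \eqref{T}} holds if the geodesic in \eqref{convex} can always be chosen so that, in addition,
\begin{equation}\label{T}\tag{T}
d(\gamma(t),z)\le(1-t)\,d(x,z)+t\,d(y,z)\quad\forall t\in[0,1],\ \forall z\in X.
\end{equation}
This is Takahashi's convexity \cite{T}. It holds for convex functionals on normed spaces and for geodesically convex functionals on Busemann spaces. We assume it only where we say so.
\smallbreak\noindent
A \emph{gauge} is a continuous nondecreasing function $\beta:[0,+\infty)\to[0,+\infty)$ such that $\beta(0)=0$ and $\beta(r)/r\to+\infty$ as $r\to0^+$. An example is $\beta(r)=\theta r\log(1+1/r)$, with $\theta>0$ arbitrarily small. A map $c$ from an interval into $X$ is a \emph{$\beta$-curve} if
\begin{equation}\label{beta}
d(c(s),c(t))\le|s-t|+\beta(|s-t|)\quad\text{for all } s,t.
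\end{equation}

\subsubsection{The variational statement}
Our main result is the following.

\begin{theorem}\label{thm1}
Let $\beta$ be a gauge, and suppose that $u\in X$ and $\varepsilon>0$ satisfy
\[
\Phi(u)<\inf_{v\in X}\Phi(v)+\varepsilon.
\]
Then there are a $\beta$-curve $\hat u:[0,+\infty)\to X$ with $\hat u(0)=u$ and a nonincreasing function $\sigma:(0,+\infty)\to[0,+\infty)$ such that, for every $\lambda>0$,
\begin{align*}
&(a)\ \ d(u,\hat u(\lambda))\le\lambda, &&(c)\ \ \Phi(\hat u(\lambda))\le\Phi(v)+\sigma(\lambda)\,d(v,\hat u(\lambda))\quad\forall v\in X,\\
&(b)\ \ \Phi(\hat u(\lambda))\le\Phi(u), &&(d)\ \ \Phi(\hat u(\lambda))+\int_0^\lambda\sigma(s)\,ds\le\inf_{v\in X}\Phi(v)+\varepsilon.
\end{align*}
In particular $\sigma(\lambda)\le\varepsilon/\lambda$, so that $\hat u(\lambda)$ satisfies \eqref{BRpoint} for every $\lambda>0$. If \eqref{T} holds, then $\hat u$ can be taken $1$-Lipschitz.
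\end{theorem}
\noindent
The following remarks concern the hypotheses and the sharpness of the conclusion.

\begin{remark}
The solvability of \eqref{prox}, assumed in \cite{DV}, and the existence of a flow, assumed in \cite{D}, are replaced here by the completeness hypothesis of the classical theorem. This hypothesis cannot simply be dropped, since \eqref{BRpoint} may then have no solution; see \cite[Subsection 1.4.3]{DV}. The results of \cite{D,DV} do apply to some functionals with incomplete sublevel sets, and Theorem~\ref{thm1} says nothing about those. It also gives no closed formula. The curve is a limit of finite chains of relaxed proximal steps.
\end{remark}

\begin{remark}
The strict inequality in the hypothesis is necessary; see Subsection~\ref{exc0}. The Lipschitz constant $1$ is optimal. Indeed, take $\Phi(x)=\max\{1-x,0\}$ on $\mathbb R$, $u=0$ and any $\varepsilon>1$. Then \eqref{BRpoint} forces $\hat u(\lambda)\ge1$ for $\lambda>\varepsilon$. The same example shows that no continuous curve can satisfy $(b)$ in Ekeland's stronger form $\Phi(\hat u)+\frac{\varepsilon}{\lambda}d(u,\hat u)\le\Phi(u)$, because this would also force $\hat u(\lambda)=0$ for $\lambda<\varepsilon$.
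\end{remark}

\begin{remark}
The first part of Theorem~\ref{thm1} applies to the Wasserstein space $\mathcal P_p(Y)$ over any complete separable geodesic space $Y$. It needs no assumption on the absolute continuity of the measures or on the solvability of the JKO scheme. We do not know whether the curve can always be taken Lipschitz when \eqref{T} fails.
\end{remark}

\subsubsection{The statement on the metric slope}
The metric slope is
\[
|\partial\Phi|(x):=\max\Big\{\limsup_{v\to x}\frac{\Phi(x)-\Phi(v)}{d(x,v)},0\Big\}
\]
for $x\in\dom\Phi$, and $+\infty$ elsewhere. Letting $t\to0^+$ in \eqref{convex} gives the standard identity
\begin{equation}\label{ES}
E_S:=\{x\in X:\ |\partial\Phi|(x)\le S\}=\{x\in X:\ \Phi(x)\le\Phi(v)+S\,d(v,x)\ \ \forall v\in X\}
\end{equation}
for $S\ge0$. These sets are closed, but in general not convex, and a geodesic between two of their points may meet points of much larger slope. Theorem~\ref{thm1} is deduced from the following substitute for convexity.

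\begin{theorem}\label{thm2}
Let $S\ge0$, $\delta>0$, $a,b\in E_S$, and
\begin{equation}\label{time}
T>d(a,b)+\frac2\delta\Big(S\,d(a,b)-|\Phi(a)-\Phi(b)|\Big).
\end{equation}
Then, for every gauge $\beta$, there is a $\beta$-curve $c:[0,T]\to E_{S+\delta}$ with $c(0)=a$ and $c(T)=b$. If \eqref{T} holds, then $c$ can be taken $1$-Lipschitz.
\end{theorem}

\begin{remark}
The bracket in \eqref{time} lies between $0$ and $S\,d(a,b)$. It is small when $\Phi$ changes between $a$ and $b$ at nearly the largest possible rate, and this is why no constant is lost in Theorem~\ref{thm1}. The factor $2$ cannot be lowered; see Subsection~\ref{ex2}.
\end{remark}

\subsection{Two consequences}\label{consequences}
The first consequence says that the slope of a convex functional has no mountain pass.

\begin{proposition}\label{P1}
For all $a,b\in\dom|\partial\Phi|$,
\[
\inf_c\ \sup_t\ |\partial\Phi|(c(t))=\max\big\{|\partial\Phi|(a),|\partial\Phi|(b)\big\},
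\]
where $c$ ranges over the continuous curves from $a$ to $b$. In particular, $\{|\partial\Phi|<S\}$ is pathwise connected for every $S\in(0,+\infty]$. Under \eqref{T}, the same is true with rectifiable curves.
\end{proposition}
\noindent
The second says that, under \eqref{T}, points of infinite slope can be avoided at almost no cost in length.

\begin{proposition}\label{P2}
If \eqref{T} holds, then $\dom|\partial\Phi|$, with the distance $d$, is a length space.
\end{proposition}

\subsection{Three examples}\label{examples}

\subsubsection{No proximal point and no gradient flow}\label{exc0}
On $X=c_0$, the functional $\ell(x)=\sum_{n\ge1}2^{-n}x_n$ has norm one and does not attain it. Let $\Phi=\max\{1-\ell,0\}$ and $u=0$. The slope equals $1$ wherever $\Phi>0$.
\begin{itemize}
\item[(i)] The functional \eqref{prox} never has a minimizer. If $v\ne0$, then $\ell(v)<\|v\|$, so some $w$ satisfies $\|w\|<\|v\|$ and $\ell(w)\ge\ell(v)$. The point $0$ is not a minimizer either, because its slope is positive and $p>1$.
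\item[(ii)] No gradient flow $v$ starts at $0$. For small $t>0$, the energy identity would give $\|v(t)\|\le t=\ell(v(t))$.
\item[(iii)] For $\varepsilon=1=\Phi(u)-\inf\Phi$, no continuous curve satisfies \eqref{BRpoint} for all $\lambda$. We would have $\ell(\hat u(\lambda))\ge1$ for $\lambda>1$, and hence $\ell(\hat u(1))\ge1\ge\|\hat u(1)\|$.
\end{itemize}
Thus neither \cite[Theorem 1.1]{DV} nor \cite[Corollary 2.10]{D} applies at $u$, whereas Theorem~\ref{thm1} applies for every $\varepsilon>1$.

\subsubsection{Proximal points that jump}
Let $X=\mathbb R^2$ with the maximum norm, let $u=(-2,0)$, and set
\[
\Phi(x,y)=\frac{2\max\{x,0\}^2}{1+y}+\frac{2\max\{-x,0\}^2}{1-y}-2x\quad\text{if }|y|\le1,
\]
and $\Phi=+\infty$ otherwise. Here $0/0=0$, and $r/0=+\infty$ for $r>0$. This functional is convex and lower semicontinuous. For $|y|\le1$ we have $\Phi(x,y)\ge x^2-2x$, with equality exactly when $x=0$ or $y=\sign x$. With $t=\lambda^p/\varepsilon$, the functional \eqref{prox} is therefore bounded from below by $x^2-2x+|x+2|^p/(pt)$. The unique minimizer $x_t$ of this bound is continuous and strictly increasing in $t$, and vanishes at $t_0=2^{p-2}$. For $t\ne t_0$ close to $t_0$, it follows that the only proximal point is $(x_t,\sign x_t)$. Hence every selection of proximal points is discontinuous in $\lambda$.

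\subsubsection{Optimality of the factor $2$}\label{ex2}
Let $X=\mathbb R^2$ with the $\ell^1$-norm. Given $0<\alpha<S$ and $M>S+\delta$, put
\[
t=\frac{S+\alpha}{2S},\qquad r=\frac{t(S-\alpha)}{M-S},\qquad a=(0,0),\quad b=(1,0),\quad w=(t,-r).
\]
Let $\Phi(x,y)=My-\alpha x$ on the triangle with vertices $a,b,w$, and $\Phi=+\infty$ outside it. Then
\[
\Phi(a)-\Phi(b)=\alpha,\qquad\Phi(a)-\Phi(w)=S\,d(a,w),\qquad\Phi(b)-\Phi(w)=S\,d(b,w).
\]
Since $d(\cdot,a)$ and $d(\cdot,b)$ are affine on the triangle, $a,b\in E_S$. Any point of the triangle outside $[a,w]\cup[w,b]$ can be moved downwards, so its slope is at least $M$. Every curve from $a$ to $b$ in $E_{S+\delta}$ thus passes through $w$, and
\[
d(a,w)+d(w,b)=1+2r=d(a,b)+\frac{2t}{M-S}\Big(S\,d(a,b)-|\Phi(a)-\Phi(b)|\Big).
\]
The coefficient tends to $2/\delta$ as $\alpha\to S$ and $M\to S+\delta$. Gauges can be uniformly small, so both assertions of Theorem~\ref{thm2} fail with any factor below $2$.

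\section{Proofs of the results in Subsections \ref{main} and \ref{consequences}}\label{proofs}

\subsection{Conventions}
A nonempty sublevel set $Y$ of $\Phi$ is complete and contains the geodesics \eqref{convex} between its points. The restriction of $\Phi$ to $Y$ inherits geodesic convexity and, when it holds, condition \eqref{T}. For $x\in Y$, the inequality in \eqref{ES} is automatic if $v\notin Y$. We may therefore replace $X$ by $\{\Phi\le\Phi(u)\}$ in Theorem~\ref{thm1}, and by $\{\Phi\le\max\{\Phi(a),\Phi(b)\}\}$ in Theorem~\ref{thm2}. In the lemmas and in the proofs of these two theorems, \emph{$X$ is complete and $\Phi$ is real-valued and lower semicontinuous}.
\smallbreak\noindent
For $\Psi:X\to\mathbb R$, let $E_S(\Psi)$ be the last set in \eqref{ES} with $\Psi$ in place of $\Phi$. If $\Psi$ is geodesically convex, this is the set where its slope is at most $S$. We use Ekeland's principle \cite{E} in the following form. If $\Psi$ is lower semicontinuous and bounded from below, $x\in X$ and $S>0$, then
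\begin{equation}\label{Ek}
\text{there is } y\in E_S(\Psi)\text{ such that }\Psi(y)+S\,d(x,y)\le\Psi(x).
\end{equation}
An \emph{$h$-chain} is a finite sequence $x_0,\dots,x_n$ with $d(x_{k-1},x_k)\le h$ for all $k$. Its \emph{length} is $\sum_k d(x_{k-1},x_k)$. We write $\mathcal G_S$ for the set of finite sums $\sum_i c_i\,d(\cdot,z_i)$ with $z_i\in X$, $c_i\ge0$ and $\sum_ic_i\le S$, and $\mathcal G:=\bigcup_S\mathcal G_S$. Each $g\in\mathcal G_S$ is nonnegative and $S$-Lipschitz, so every minimizer of $\Phi+g$ belongs to $E_S$. Under \eqref{T}, the functional $\Phi+g$ is geodesically convex for every $g\in\mathcal G$.

\subsection{Three lemmas on chains}
Without compactness, discrete descent schemes with smaller and smaller steps need not converge. We shall instead refine a chain while keeping all of its points. This calls for fine chains of small slope with both endpoints prescribed.
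\smallbreak\noindent
The first lemma prescribes only the initial point. It is a variant of the Ekeland relaxation of minimizing movements introduced by Muratori and Savar\'e \cite[Definition 2.9 and Theorem 2.10]{MS}, combined with the usual slope estimates for convex functionals \cite[Section 3.1]{AGS}.

\begin{lemma}\label{L1}
Let $\Psi:X\to\mathbb R$ be lower semicontinuous, geodesically convex and bounded from below. Let $M\ge\rho>0$, $\kappa,h>0$ and $x_0\in E_M(\Psi)$. There is an $h$-chain $x_0,\dots,x_n$ in $E_{M+\kappa}(\Psi)$ such that $x_n\in E_{\rho+\kappa}(\Psi)$ and
\begin{equation}\label{descent}
\Psi(x_k)+\rho\,d(x_{k-1},x_k)\le\Psi(x_{k-1})\quad\text{for }k=1,\dots,n.
\end{equation}
If $\Psi+g$ is geodesically convex for every $g\in\mathcal G$, there are moreover $g_1,\dots,g_n\in\mathcal G_{M+\kappa}$ such that $x_k$ minimizes $\Psi+g_k$ and
\begin{equation}\label{defects}
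\sum_{k=1}^n\big[(\Psi+g_k)(x_{k-1})-(\Psi+g_k)(x_k)\big]\le(M+\kappa)h.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=h/(M+\kappa)$, $\eta_k=2^{-k-1}\kappa$ and $\varphi(r)=\rho r+r^2/(2\tau)$. Given $x_{k-1}$, apply \eqref{Ek} to $\Psi+\varphi(d(\cdot,x_{k-1}))$ at the point $x_{k-1}$ with parameter $\eta_k$, and call the resulting point $x_k$. Set $M_0=M$ and
\[
d_k=d(x_{k-1},x_k),\qquad s_k=\rho+d_k/\tau,\qquad M_k=s_k+\eta_k,\qquad g_k=s_k\,d(\cdot,x_{k-1})+\eta_k\,d(\cdot,x_k)\in\mathcal G_{M_k}.
\]
We have $\Psi(x_k)+\varphi(d_k)\le\Psi(x_{k-1})$, which gives \eqref{descent} and $d_k\to0$. Since $\varphi(r)=\varphi(d_k)+s_k(r-d_k)+(r-d_k)^2/(2\tau)$, the choice of $x_k$ also gives
\begin{equation}\label{quad}
(\Psi+g_k)(v)\ge(\Psi+g_k)(x_k)-\frac1{2\tau}d(v,x_k)^2\quad\forall v\in X.
\end{equation}
Hence the slope of $\Psi$ at $x_k$ is at most $M_k$, that is, $x_k\in E_{M_k}(\Psi)$.
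\smallbreak\noindent
Let $e_k$ be the $k$-th term in \eqref{defects}. Take a geodesic $\gamma$ from $x_k$ to $x_{k-1}$ along which $\Psi$ satisfies \eqref{convex}. The function $g_k\circ\gamma$ is affine, so \eqref{quad} at $v=\gamma(t)$ yields $te_k\ge-t^2d_k^2/(2\tau)$. Thus $e_k\ge0$. Since $x_{k-1}\in E_{M_{k-1}}(\Psi)$,
\begin{equation}\label{ek}
0\le e_k=\Psi(x_{k-1})-\Psi(x_k)-(s_k-\eta_k)d_k\le(M_{k-1}+2\eta_k-M_k)\,d_k.
\end{equation}
If $d_k>0$, it follows that $M_k\le M_{k-1}+2\eta_k$. This also holds if $d_k=0$, because then $s_k=\rho\le M_{k-1}$. Consequently $M_k\le M+\kappa$ and $d_k\le\tau M_k\le h$ for all $k$. As $M_k\to\rho$, we can stop at an index $n\ge1$ with $M_n\le\rho+\kappa$.
\smallbreak\noindent
By \eqref{quad}, the slope of $\Psi+g_k$ vanishes at $x_k$. Under the additional hypothesis, $x_k$ is therefore a minimizer of $\Psi+g_k$. The factors in front of $d_k$ on the right of \eqref{ek} are nonnegative and their sum is at most $M+\kappa$. This proves \eqref{defects}.
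\end{proof}
\noindent
To reach a prescribed point $a$, we alternate short geodesic moves towards $a$ with descents that bring the slope back down. Both operations decrease one and the same function, at a rate that controls the length. The relation $\preceq$ below is the order of Bishop and Phelps \cite{BP} associated with this function.

\begin{lemma}\label{L2}
Let $a,b\in E_S$ and $\rho,\kappa,h>0$, and put $D=S\,d(a,b)+\Phi(b)-\Phi(a)$. There is an $h$-chain from $b$ to $a$ in $E_{S+2\rho+3\kappa}$ of length at most $d(a,b)+D/\rho$.
\end{lemma}

\begin{proof}
Put $R=S+2\rho$, $s=\kappa h/(S+R+2\kappa)$ and
\[
V(x)=\Phi(x)-\Phi(a)+(S+\rho)\,d(x,a).
\]
Write $y\preceq x$ if $V(y)+\rho\,d(x,y)\le V(x)$. This relation is transitive. Since $a\in E_S$, we have $V(x)\ge\rho\,d(x,a)$, that is, $a\preceq x$ for every $x$. By the triangle inequality,
\begin{equation}\label{steep}
\Phi(y)+R\,d(x,y)\le\Phi(x)\quad\Longrightarrow\quad y\preceq x.
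\end{equation}
We build the chain in rounds, starting from $b$. Each round begins at a point $x\in E_{R+\kappa}$. If $d(x,a)\le s$, we append $a$ and stop.
\smallbreak\noindent
Otherwise, let $\gamma$ be a geodesic from $x$ to $a$ satisfying \eqref{convex}, and let $m=\gamma(t)$ with $t=s/d(x,a)$. Then $d(x,m)=s$ and
\begin{equation}\label{move}
V(m)\le(1-t)V(x)\le V(x)-\rho s,\qquad \Phi(m)\le\Phi(x)+t\big(\Phi(a)-\Phi(x)\big)\le\Phi(x)+Ss.
\end{equation}
In particular $m\preceq x$. By \eqref{Ek}, there is $y\in E_{R+2\kappa}$ with $\Phi(y)+(R+2\kappa)r\le\Phi(m)$, where $r=d(m,y)$. By \eqref{steep}, $y\preceq m\preceq x$. Using \eqref{move} and $x\in E_{R+\kappa}$, we get
\[
(R+2\kappa)r\le Ss+\Phi(x)-\Phi(y)\le Ss+(R+\kappa)(s+r).
\]
Hence $\kappa r\le(S+R+\kappa)s$, and $d(x,y)\le s+r\le h$. We append $y$, but not $m$. We then append the chain that Lemma~\ref{L1} produces from $y$, with $\Psi=\Phi$, $M=R+2\kappa$ and $R$ in place of $\rho$. It lies in $E_{R+3\kappa}$, it ends in $E_{R+\kappa}$, and it is decreasing for $\preceq$ by \eqref{steep}. This completes the round.
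\smallbreak\noindent
Each such round lowers the nonnegative function $V$ by at least $\rho s$, so the construction stops after finitely many rounds. The whole chain is decreasing for $\preceq$. Its length is therefore at most $V(b)/\rho=d(a,b)+D/\rho$.
\end{proof}
\noindent
Repeated use of Lemma~\ref{L2} may multiply the length by a large factor each time. Under \eqref{T} we can prevent this by replacing $D$ with a finer quantity, whose sum over the new chain can be made arbitrarily small. For $x,y\in E_S$, define
\[
e_S(x,y):=\inf\big\{(\Phi+g)(x)-(\Phi+g)(y):\ g\in\mathcal G_S,\ y\text{ minimizes }\Phi+g\big\}.
\]
The choice $g=S\,d(\cdot,y)$ shows that
\begin{equation}\label{eD}
0\le e_S(x,y)\le S\,d(x,y)+\Phi(x)-\Phi(y).
\end{equation}
For a chain $C=(x_0,\dots,x_n)$ in $E_S$, let $e_S(C):=\sum_ke_S(x_{k-1},x_k)$. The idea of accumulating perturbations centred at successive points goes back to Borwein and Preiss \cite{BoP}.

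\begin{lemma}\label{L3}
Assume \eqref{T}. Let $a,b\in E_S$ and $\rho,\kappa,h>0$, and put $S'=S+2\rho+\kappa$. There is an $h$-chain $C$ from $b$ to $a$ in $E_{S'}$, of length at most $d(a,b)+e_S(b,a)/\rho+h$, such that $e_{S'}(C)\le h$.
\end{lemma}

\begin{proof}
Fix $\nu\in(0,\kappa/5]$ with $\nu(1+2d(a,b))\le\rho h$. Choose $g\in\mathcal G_S$ such that $a$ minimizes $\Phi+g$ and $(\Phi+g)(b)-(\Phi+g)(a)\le e_S(b,a)+\nu$. The functions
\[
f_0=S\,d(\cdot,b),\qquad f_1=g+(\rho+2\nu)\,d(\cdot,a)
\]
belong to $\mathcal G_{S+\rho+2\nu}$. Set $P=\Phi+f_0-(\Phi+f_0)(b)$ and $Q=\Phi+f_1-(\Phi+f_1)(b)$. Then
\begin{equation}\label{PQ}
P(b)=Q(b)=0,\qquad P\ge0,\qquad Q\ge Q(a)+(\rho+2\nu)\,d(\cdot,a).
\end{equation}
The difference $Q-P$ is Lipschitz. Choose an integer $N\ge1$ such that $(Q-P)/N$ is $\nu$-Lipschitz, and let
\[
W_j=P+\frac jN(Q-P)\quad\text{for }j=0,\dots,N.
\]
Up to a constant, $W_j$ is the sum of $\Phi$ and an element of $\mathcal G_{S+\rho+2\nu}$. By \eqref{T}, both parts of Lemma~\ref{L1} apply to it. Fix $h'\in(0,h]$ with $N(\rho+3\nu)h'\le h$.
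\smallbreak\noindent
Starting from $y_0=b$, we construct points $y_j\in E_{\rho+\nu}(W_j)$ with $W_j(y_j)\le0$. For $j=0$ these properties follow from \eqref{PQ}. Suppose that $y_{j-1}$ has been found. Then $(Q-P)(y_{j-1})\le0$. This is clear if $j=1$, and for $j>1$ it follows from
\[
\frac{j-1}N(Q-P)(y_{j-1})=W_{j-1}(y_{j-1})-P(y_{j-1})\le0.
\]
Thus $W_j(y_{j-1})\le W_{j-1}(y_{j-1})$. Moreover $y_{j-1}\in E_{\rho+2\nu}(W_j)$, because $W_j-W_{j-1}$ is $\nu$-Lipschitz. Apply Lemma~\ref{L1} to $W_j$, with $M=\rho+2\nu$ and with $\nu,h'$ in place of $\kappa,h$. We obtain an $h'$-chain $C_j$ from $y_{j-1}$ to a point $y_j\in E_{\rho+\nu}(W_j)$, whose length $\ell_j$ satisfies
\begin{equation}\label{telescope}
W_j(y_j)+\rho\,\ell_j\le W_{j-1}(y_{j-1})\le0.
\end{equation}
This completes the induction. Each point of $C_j$ after the first minimizes $W_j+g_k$ for some $g_k\in\mathcal G_{\rho+3\nu}$. Up to a constant, $W_j+g_k$ is the sum of $\Phi$ and an element of $\mathcal G_{S+2\rho+5\nu}\subseteq\mathcal G_{S'}$. Hence all the chains $C_j$ lie in $E_{S'}$, and \eqref{defects} gives $e_{S'}(C_j)\le(\rho+3\nu)h'$.
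\smallbreak\noindent
Let $C$ be the concatenation of $C_1,\dots,C_N$, so that $e_{S'}(C)\le h$. Since $W_N=Q$, its last point satisfies $Q(y_N)\le Q(a)+(\rho+\nu)d(y_N,a)$. By \eqref{PQ}, this forces $y_N=a$. Finally, summing \eqref{telescope} gives
\[
\rho\sum_{j=1}^N\ell_j\le-Q(a)\le e_S(b,a)+\nu+(\rho+2\nu)\,d(a,b)\le\rho\,d(a,b)+e_S(b,a)+\rho h.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Since curves can be reversed, we may assume that $\Phi(a)\ge\Phi(b)$ and construct a curve from $b$ to $a$. We may also assume $a\ne b$. The bracket in \eqref{time} is then the number $D$ of Lemma~\ref{L2}. Choose $\rho\in(0,\delta/2)$ and a sequence $(S_n)$ such that
\[
d(a,b)+D/\rho<T,\qquad S+2\rho<S_0<S_1<S_2<\dots<S+\delta.
\]
In both cases below we refine chains successively, as in Menger's classical construction of geodesics.
\smallbreak\noindent
\emph{The general case.} For every $h>0$, Lemma~\ref{L2} gives an $h$-chain from $b$ to $a$ in $E_{S_0}$ of length at most $T$. Apply the same lemma at level $S_n$, with both $\rho$ and $\kappa$ replaced by $(S_{n+1}-S_n)/5$. It shows that any $x,y\in E_{S_n}$ are joined, for every $h>0$, by an $h$-chain in $E_{S_{n+1}}$ of length at most $K_nd(x,y)$, where
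\[
K_n=1+\frac{10S_n}{S_{n+1}-S_n}.
\]
These constants do not depend on $h$. Put $L_0=1$ and $L_{n+1}=K_nL_n$. Since $\beta$ is a gauge, we can choose $\tau_n>0$ such that
\begin{equation}\label{taun}
L_{n+2}\tau_{n+1}\le\tfrac12L_{n+1}\tau_n\qquad\text{and}\qquad\beta(r)\ge6L_{n+2}\,r\quad\forall r\in[0,\tau_n].
\end{equation}
In particular, $\tau_n$ decreases to zero.
\smallbreak\noindent
Let $I$ be a compact interval, and consider an $h$-chain of length at most $L|I|$ between distinct points $x$ and $y$. After deleting consecutive repetitions, parametrize the chain on $I$ proportionally to length. This gives an $L$-Lipschitz map on a partition of $I$ of mesh at most $h|I|/d(x,y)$. If $x=y$, we use instead a constant map on an arbitrarily fine partition. We apply this first to $[0,T]$, and then repeatedly to each interval of the current partition. We obtain partitions $F_0\subseteq F_1\subseteq\cdots$ of $[0,T]$, with $F_n$ of mesh at most $\tau_n$, and a map $c$ on $F=\bigcup_nF_n$ such that
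\[
c(0)=b,\qquad c(T)=a,\qquad c(F_n)\subseteq E_{S_n},\qquad c|_{F_n}\text{ is $L_n$-Lipschitz}.
\]
For $t\in F$, let $t^{(n)}$ be the largest element of $F_n$ not exceeding $t$. Then $t^{(k)}=t$ for large $k$, and \eqref{taun} gives
\[
d\big(c(t),c(t^{(n)})\big)\le\sum_{k\ge n}L_{k+1}\tau_k\le2L_{n+1}\tau_n.
\]
Let $s,t\in F$ and $r=|s-t|>0$. For every $n$, it follows that
\begin{equation}\label{modulus}
d(c(s),c(t))\le L_n(r+\tau_n)+4L_{n+1}\tau_n\le L_nr+5L_{n+1}\tau_n.
\end{equation}
If $r\ge\tau_0$, the bound with $n=0$ is at most $r+\beta(\tau_0)\le r+\beta(r)$. Otherwise $\tau_n\le r<\tau_{n-1}$ for some $n\ge1$, and the bound is at most $6L_{n+1}r\le\beta(r)$. So \eqref{beta} holds on the dense set $F$. Since $X$ is complete and $E_{S+\delta}$ is closed, $c$ extends to a $\beta$-curve $[0,T]\to E_{S+\delta}$.
\smallbreak\noindent
\emph{The case in which \eqref{T} holds.} Put $\rho_n=(S_{n+1}-S_n)/3$. We construct $2^{-n}$-chains $C^n$ from $b$ to $a$ in $E_{S_n}$, each obtained from the previous one by inserting points, whose lengths $\ell_n$ satisfy
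\begin{equation}\label{budget}
\ell_n+e_{S_n}(C^n)/\rho_n<T.
\end{equation}
By \eqref{eD}, Lemma~\ref{L3} with $\kappa=S_0-S-2\rho$ and $h$ small gives $C^0$. Suppose that $C^n$ has been constructed and has $J$ steps. Apply Lemma~\ref{L3} to each step, at level $S_n$ and with both $\rho$ and $\kappa$ replaced by $\rho_n$. The resulting $h$-chain $C^{n+1}$ lies in $E_{S_{n+1}}$ and satisfies
\[
\ell_{n+1}+\frac{e_{S_{n+1}}(C^{n+1})}{\rho_{n+1}}\le\ell_n+\frac{e_{S_n}(C^n)}{\rho_n}+Jh+\frac{Jh}{\rho_{n+1}}.
\]
For sufficiently small $h\le2^{-n-1}$, the strict inequality \eqref{budget} persists.
\smallbreak\noindent
By the triangle inequality, $\ell_n$ is nondecreasing, so it converges to some $\ell\le T$. Label the entries of the chains so that labels are preserved under insertion, and write $x_i$ for the entry with label $i$. The length of the part of $C^n$ from its beginning to the entry $i$ is nondecreasing in $n$. Let $t_i\in[0,\ell]$ be its limit. Then $d(x_i,x_j)\le|t_i-t_j|$, so $c(t_i):=x_i$ is well defined and $1$-Lipschitz, with $c(0)=b$ and $c(\ell)=a$.
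\smallbreak\noindent
As $(i,j)$ runs over the consecutive pairs of $C^n$, the nonnegative numbers $t_j-t_i-d(x_i,x_j)$ add up to $\ell-\ell_n$. Hence $t_j-t_i\le2^{-n}+\ell-\ell_n$ for each such pair, and the $t_i$ are dense in $[0,\ell]$. We extend $c$ to $[0,\ell]$ by continuity and set $c=a$ on $[\ell,T]$. This is a $1$-Lipschitz curve in the closed set $E_{S+\delta}$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm1}}
Recall that we have replaced $X$ by $\{\Phi\le\Phi(u)\}$, so $(b)$ is automatic. Define $\eta>0$ by $\Phi(u)+3\eta=\inf\Phi+\varepsilon$. We first construct points $x_k$ and positive numbers $S_k,T_k$, for $k\in\mathbb Z$, with the following properties.
\begin{itemize}
\item[(i)] The sequence $(S_k)$ is nonincreasing, and $x_k\to u$ as $k\to-\infty$.
\item[(ii)] The hypotheses of Theorem~\ref{thm2} hold for $a=x_{k-1}$, $b=x_k$, $T=T_k$ and some $S,\delta$ with $S+\delta=S_k$.
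\item[(iii)] For every $k$, $\ \Phi(x_k)+\sum_{j\le k}S_jT_j\le\Phi(u)+2\eta$.
\end{itemize}
The negative indices are needed because the slope at $u$ may be infinite.
\smallbreak\noindent
\emph{The indices $k\le0$.} For $n\ge0$, let $\mu_n=\inf_v\{\Phi(v)+2^nd(u,v)\}$, so that $\inf\Phi\le\mu_n\le\Phi(u)$. Apply \eqref{Ek} to $\Phi$, with parameter $2^n$, at a point that realizes this infimum up to $2^{-n}$. We obtain $y_n\in E_{2^n}$ such that $r_n=d(u,y_n)$ satisfies
\[
\Phi(y_n)+2^nr_n\le\mu_n+2^{-n}.
\]
For $n\ge1$ we also have $\mu_{n-1}\le\Phi(y_n)+2^{n-1}r_n$, whence $2^{n-1}r_n\le\mu_n-\mu_{n-1}+2^{-n}$. Therefore $\sum_n2^nr_n<+\infty$. For an integer $N\ge1$, and for $k\le0$ and $n=N-k$, put
\[
x_k=y_n,\qquad S_k=2^{n+2},\qquad T_k=3(r_n+r_{n+1})+4^{-n}.
\]
Then (ii) holds with $S=\delta=2^{n+1}$. Fix $N$ so large that $\sum_{k\le0}S_kT_k\le\eta/2$. This gives (iii) for $k\le0$.
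\smallbreak\noindent
\emph{The indices $k\ge1$.} Choose $\theta\in(0,1)$ so small that $A=(1+2\theta)/(1-\theta)$ satisfies $(A-1)\varepsilon\le\eta$. Let $R_k=2^N(1-\theta^2)^k$, and note that $x_0\in E_{R_0}$. By \eqref{Ek}, we can choose successively $x_k\in E_{R_k}$ such that $d_k=d(x_{k-1},x_k)$ satisfies
\begin{equation}\label{xk}
\Phi(x_k)+R_kd_k\le\Phi(x_{k-1}).
\end{equation}
Put
\[
S_k=(1+\theta)R_{k-1},\qquad T_k=(1+2\theta)d_k+\tau,
\]
where $\tau>0$ is so small that $\tau\sum_{k\ge1}S_k\le\eta/2$. Since $S_1\le2^{N+1}\le S_0$, property (i) holds. Both $x_{k-1}$ and $x_k$ belong to $E_{R_{k-1}}$, and \eqref{xk} gives
\[
R_{k-1}d_k-|\Phi(x_{k-1})-\Phi(x_k)|\le\theta^2R_{k-1}d_k.
\]
So (ii) holds with $S=R_{k-1}$ and $\delta=\theta R_{k-1}$. Finally, $S_kT_k=AR_kd_k+\tau S_k$. Using \eqref{xk} again,
\[
\Phi(x_k)+\sum_{j\le k}S_jT_j\le\Phi(x_k)+A\big(\Phi(x_0)-\Phi(x_k)\big)+\eta\le\Phi(x_0)+(A-1)\varepsilon+\eta\le\Phi(u)+2\eta,
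\]
which is (iii).
\smallbreak\noindent
\emph{The curve.} Let $\lambda_k=\sum_{j\le k}T_j$. These numbers are finite and strictly increasing. They tend to $0$ as $k\to-\infty$, and to $+\infty$ as $k\to+\infty$ because $T_k\ge\tau$ for $k\ge1$. By (ii), $d(x_{j-1},x_j)<T_j$ for all $j$, so (i) gives $d(u,x_k)<\lambda_k$. Hence
\[
\kappa_k=\min\big\{\lambda_{k-1}-d(u,x_{k-1}),\ \eta/S_k\big\}
\]
is positive, and $\beta_k=\min\{\beta/2,\kappa_k\}$ is a gauge. By Theorem~\ref{thm2}, we can define $\hat u$ on $[\lambda_{k-1},\lambda_k]$ as a $\beta_k$-curve in $E_{S_k}$ from $x_{k-1}$ to $x_k$. Set $\hat u(0)=u$, and $\sigma=S_k$ on $[\lambda_{k-1},\lambda_k)$. Then $\sigma$ is nonincreasing and $(c)$ holds.
\smallbreak\noindent
Let $\lambda\in[\lambda_{k-1},\lambda_k)$. Item $(a)$ follows from
\[
d(u,\hat u(\lambda))\le d(u,x_{k-1})+(\lambda-\lambda_{k-1})+\kappa_k\le\lambda.
\]
Taking $v=x_k$ in $(c)$ gives $\Phi(\hat u(\lambda))\le\Phi(x_k)+S_k(\lambda_k-\lambda)+\eta$. By (iii),
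\[
\Phi(\hat u(\lambda))+\int_0^\lambda\sigma(s)\,ds\le\Phi(x_k)+\sum_{j\le k}S_jT_j+\eta\le\Phi(u)+3\eta,
\]
which is $(d)$. As $\sigma$ is nonincreasing, $\lambda\sigma(\lambda)\le\int_0^\lambda\sigma(s)\,ds\le\varepsilon$.
\smallbreak\noindent
It remains to check \eqref{beta} for $0\le s<t$. If $s=0$, it follows from $(a)$. If $s$ and $t$ lie in the same interval, it holds by construction. If $s\in[\lambda_{j-1},\lambda_j]$ and $t\in[\lambda_{k-1},\lambda_k]$ with $j<k$, we pass through $x_j$ and $x_{k-1}$ and use $d(x_j,x_{k-1})\le\lambda_{k-1}-\lambda_j$. This gives
\[
d(\hat u(s),\hat u(t))\le t-s+\beta_j(\lambda_j-s)+\beta_k(t-\lambda_{k-1})\le t-s+\beta(t-s).
\]
Under \eqref{T}, we take every piece to be $1$-Lipschitz, and then so is $\hat u$.\hfill$\square$

\subsection{Proofs of Propositions \ref{P1} and \ref{P2}}
Let $a,b\in\dom|\partial\Phi|$, and let $S$ be the larger of their slopes. The supremum of the slope along any curve from $a$ to $b$ is at least $S$. For each $\delta>0$, Theorem~\ref{thm2} gives a curve along which it is at most $S+\delta$, and under \eqref{T} this curve is Lipschitz. Letting $\delta\to0^+$ proves Proposition~\ref{P1}.
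\smallbreak\noindent
As $\delta\to+\infty$, the right-hand side of \eqref{time} tends to $d(a,b)$. Under \eqref{T}, for every $T>d(a,b)$ we thus obtain a curve in $\dom|\partial\Phi|$ from $a$ to $b$ of length at most $T$. This proves Proposition~\ref{P2}.\hfill$\square$

\section{The theorem in Banach spaces}\label{banach}

\subsection{Notation}
In this section, $X$ is a real Banach space and $\Phi:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. It need not be bounded from below. We write $\Phi^*$ for its conjugate and $\partial\Phi$ for its subdifferential. If $\xi\in\dom\Phi^*$, then $\Phi-\xi$ satisfies the assumptions of Subsection~\ref{main}, including \eqref{T}. By the sum rule,
\begin{equation}\label{sumrule}
x\in E_S(\Phi-\xi)\quad\Longleftrightarrow\quad\text{there is }\zeta\in\partial\Phi(x)\text{ with }\|\zeta-\xi\|\le S.
\end{equation}
A point $x$ of a closed convex set $C$ is a \emph{support point} if some nonzero $\zeta\in X^*$ attains its supremum over $C$ at $x$. Equivalently, $\partial\iota_C(x)\ne\{0\}$, where $\iota_C$ is the indicator function of $C$.

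\subsection{A Lipschitz form of the Br\o ndsted--Rockafellar theorem}
In the linear setting, the conclusion holds around any approximate subgradient.

\begin{theorem}\label{thmB}
Let $u\in X$, $\xi\in X^*$ and $\varepsilon>0$ satisfy $\Phi(u)+\Phi^*(\xi)-\langle\xi,u\rangle<\varepsilon$. There are a curve $\hat u:[0,+\infty)\to X$ with $\hat u(0)=u$, a nonincreasing function $\sigma:(0,+\infty)\to[0,+\infty)$, and subgradients $\hat\xi(\lambda)\in\partial\Phi(\hat u(\lambda))$ for all $\lambda>0$, such that
\[
(a)\ \ \hat u\text{ is $1$-Lipschitz},\qquad(b)\ \ \|\hat\xi(\lambda)-\xi\|\le\sigma(\lambda)\le\frac\varepsilon\lambda,\qquad(c)\ \ \int_0^{+\infty}\sigma(s)\,ds\le\varepsilon.
\]
\end{theorem}

\begin{proof}
The infimum of $\Phi-\xi$ is $-\Phi^*(\xi)$. Apply Theorem~\ref{thm1} to $\Phi-\xi$ and use \eqref{sumrule}.
\end{proof}

\subsection{Domains of subdifferentials and support points}
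In dimension at least two, the support points of a closed convex set containing no hyperplane form a pathwise connected set. This was proved by De Bernardi and Vesel\'y \cite{DBV} for bounded sets, and by Vesel\'y \cite{V} in general. The second part of the next theorem shows that the paths can be chosen of finite length.

\begin{theorem}\label{thmsupp}
The following statements hold.
\begin{itemize}
\item[$(i)$] The set $\dom\partial\Phi$, with the distance given by the norm, is a length space.
\item[$(ii)$] Let $C\subseteq X$ be a closed convex set that contains no closed affine hyperplane. Any two support points of $C$ are joined by a Lipschitz curve consisting of support points of $C$.
\end{itemize}
\end{theorem}

\begin{proof}
For $(i)$, fix $\xi\in\dom\Phi^*$. By \eqref{sumrule}, the slope of $\Phi-\xi$ is finite exactly on $\dom\partial\Phi$, so Proposition~\ref{P2} applies.
\smallbreak\noindent
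For $(ii)$, let $a$ and $b$ be support points, with nonzero supporting functionals $\xi_a$ and $\xi_b$. Let $B\subseteq X^*$ be the convex cone of functionals bounded from above on $C$. This cone is not contained in the line $\mathbb R\xi_a$. Otherwise $C$, being an intersection of closed half-spaces, would contain $a+\ker\xi_a$. Hence there is a polygonal path in $B\setminus\{0\}$ from $\xi_a$ to $\xi_b$. We take the segment if it avoids $0$, and otherwise pass through an element of $B\setminus\mathbb R\xi_a$. Let $6\nu>0$ be the least norm on this path, and choose on it a $\nu$-chain $\xi_a=\xi_0,\dots,\xi_m=\xi_b$ with $m\ge1$.
\smallbreak\noindent
By the Bishop--Phelps theorem \cite{BP}, the functionals attaining their supremum over $C$ are dense in $B$. So there are $\zeta_i\in X^*$ with $\|\zeta_i-\xi_i\|\le\nu$ that attain their supremum at points $x_i\in C$. We take $(x_0,\zeta_0)=(a,\xi_a)$ and $(x_m,\zeta_m)=(b,\xi_b)$. Then $\|\zeta_i\|\ge5\nu$ and $\|\zeta_i-\zeta_{i-1}\|\le3\nu$.
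\smallbreak\noindent
The functional $\iota_C-\zeta_i$ is bounded from below, and \eqref{sumrule} gives $x_{i-1},x_i\in E_{3\nu}(\iota_C-\zeta_i)$. By Theorem~\ref{thm2}, these two points are joined by a Lipschitz curve in $E_{4\nu}(\iota_C-\zeta_i)$. At each point $x$ of this curve there is $\zeta\in\partial\iota_C(x)$ with $\|\zeta-\zeta_i\|\le4\nu$. Such a $\zeta$ is nonzero, so $x$ is a support point. Concatenating the $m$ curves completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, Basel, 2008.

\bibitem{BP} E. Bishop and R. R. Phelps, The support functionals of a convex set, \emph{Proc. Sympos. Pure Math.} VII, Amer. Math. Soc., 1963, 27--35.

\bibitem{BoP} J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, \emph{Trans. Amer. Math. Soc.} 303 (1987), 517--527.

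\bibitem{BDL} T. Z. Boulmezaoud, A. Daniilidis and T. M. L\^e, A convexity criterion via the De Giorgi slope, arXiv:2606.01154, 2026.

\bibitem{BR} A. Br\o ndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem{C} G. Carlier, Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport, \emph{SIAM J. Optim.} 33 (2023), 1463--1472.

\bibitem{DBV} C. A. De Bernardi and L. Vesel\'y, On support points and support functionals of convex sets, \emph{Israel J. Math.} 171 (2009), 15--27.

\bibitem{DP} R. Deville and A. Proch\'azka, A parametric variational principle and residuality, \emph{J. Funct. Anal.} 256 (2009), 3568--3587.

\bibitem{D} A. Dom\'inguez Corella, Metric gradient flows and variational principles, arXiv:2608.01262, 2026.

\bibitem{DV} A. Dom\'inguez Corella and A. Villegas-Acu\~na, The Br\o ndsted--Rockafellar theorem in geodesic spaces, arXiv:2606.00283, 2026.

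\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Curves of descent, \emph{SIAM J. Control Optim.} 53 (2015), 114--138.

\bibitem{E} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{G1} P. G. Georgiev, Parametric Ekeland's variational principle, \emph{Appl. Math. Lett.} 14 (2001), 691--696.

\bibitem{G2} P. G. Georgiev, Parametric Borwein--Preiss variational principle and applications, \emph{Proc. Amer. Math. Soc.} 133 (2005), 3211--3225.

\bibitem{M} U. F. Mayer, Gradient flows on nonpositively curved metric spaces and harmonic maps, \emph{Comm. Anal. Geom.} 6 (1998), 199--253.

\bibitem{MS} M. Muratori and G. Savar\'e, Gradient flows and Evolution Variational Inequalities in metric spaces. I: Structural properties, \emph{J. Funct. Anal.} 278 (2020), 108347; arXiv:1810.03939.

\bibitem{T} W. Takahashi, A convexity in metric space and nonexpansive mappings, I, \emph{K\=odai Math. Sem. Rep.} 22 (1970), 142--149.

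\bibitem{V} L. Vesel\'y, A parametric smooth variational principle and support properties of convex sets and functions, \emph{J. Math. Anal. Appl.} 350 (2009), 550--561.

\end{thebibliography}

\end{document}
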